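# An inertial self-adaptive single projection method with rate o(1/n) for pseudomonotone variational inequalities whose Lipschitz operator stays away from zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study solvable variational inequalities in a real Hilbert space whose operator $F$ is Lipschitz continuous and pseudomonotone on an open convex set containing the feasible set. We analyse a restarted inertial Tseng-type method that uses one projection per iteration and no constant of the problem. It converges weakly under the closedness condition on $F$ used by Thong, Ngan and An. Under the same hypotheses, either the limit is a zero of $F$, or the residual of the last iterate is $o(1/n)$. If $\|F\|$ is bounded away from zero on bounded parts of the feasible set, residual $\varepsilon$ is reached in $O(\varepsilon^{-1})$ iterations, independently of the dimension. This improves the known bound $O(\varepsilon^{-2})$, and the order in $\varepsilon$ is optimal for deterministic methods. Without a lower bound on $\|F\|$, the method retains the bound $O(\varepsilon^{-2})$.

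*2020 Mathematics Subject Classification.* 65K15, 47J25, 47H05, 90C60.

*Keywords.* Variational inequality, pseudomonotone operator, inertial method, restart, weak convergence, convergence rate.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F:H\to H$. Our subject is the *variational inequality problem* **(VI)**:

$$\text{find } x^*\in C \text{ with } \langle Fx^*,y-x^*\rangle\ge0 \text{ for every } y\in C.$$

We write $\mathrm{Sol}(C,F)$ for its set of solutions.

Two classical methods for monotone Lipschitz operators are the extragradient method of Korpelevich [15] and the method of Tseng [25], which needs only one projection per iteration. Vuong [26] and Boţ, Csetnek and Vuong [4] extended their weak convergence to pseudomonotone operators under a weak continuity assumption. Inertial, adaptive and quasimonotone versions can be found in [5, 9, 17, 22].

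Thong, Ngan and An [24] studied the iteration

$$u_n=z_n+\lambda(z_n-z_{n-1}),\quad y_{n+1}=P_C(u_n-\tau_nFu_n),\quad z_{n+1}=y_{n+1}-\tau_n(Fy_{n+1}-Fu_n) \tag{1}$$

with self-adaptive step sizes. Their main result [24, Theorem 3.6] gives weak convergence, for suitable parameters, when $F$ is pseudomonotone, Lipschitz continuous and satisfies Condition 3.4 below.

The known rates differ between the monotone and the pseudomonotone case. For monotone and certain cohypomonotone operators, accelerated methods reduce the residual at the rate $O(1/n)$ [1, 6, 16, 27], and even $o(1/n)$ with convergent iterates [3, 28]. For pseudomonotone operators, the best dimension-free complexity known to us, in the absence of an error bound or further smoothness, is $O(\varepsilon^{-2})$; see Dang and Lan [11]. This is the rate $n^{-1/2}$, and it concerns the best iterate. Its proof uses pseudomonotonicity only through the Minty inequality

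$$\langle Fy,y-x^*\rangle\ge0\qquad\forall y\in C. \tag{2}$$

Later work weakens (2) and keeps the same order [1, 23]. The method of [2] depends logarithmically on $1/\varepsilon$ under (2), but polynomially on the dimension.

In this work we show that the rate of the monotone theory is available for pseudomonotone problems whenever $F$ stays away from zero. Our method has the same cost per iteration as (1). For solvable problems with a pseudomonotone $L$-Lipschitz operator, we prove the following.

- Under Condition 3.4, the iterates converge weakly to a solution $z$. If $Fz\ne0$, the residual of the last iterate is $o(1/n)$.
- Let $R$ be the distance from the starting point to a solution, and let $\|F\|\ge G\ge0$ at the feasible points within distance $4R$ of that solution. For an initial step of order $1/L$, residual $\varepsilon\le LR$ is reached within
$$O\left(\frac{LR}{\varepsilon}\Big(1+\frac{LR}{G+\varepsilon}\Big)\right)$$
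iterations. Other initial steps are also allowed, and neither $R$ nor $G$ is an input.

The main new tool is Lemma 4.2. It shows that, near a point where $F\neq0$, the failure of monotonicity of $F+N_C$ is at most proportional to the residual at that point. We combine this with an energy estimate showing that an accelerated method tolerates such a defect, apart from restarts whose total cost can be bounded.

Sect. 2 collects notation and standard facts. Sect. 3 presents the algorithm and its weak convergence (Theorem 3.8). Sect. 4 contains the rates (Theorems 4.4 and 4.5). Sect. 5 shows that iteration (1) does not attain them, that the order $1/\varepsilon$ is optimal, and that (2) alone is not enough. Sect. 6 concludes.

## 2. Preliminaries

The symbols $\rightharpoonup$ and $\to$ denote weak and strong convergence. For $y\in C$, put

$$N_C(y)=\{q\in H:\langle q,x-y\rangle\le0\ \ \forall x\in C\},\qquad Ty=Fy+N_C(y).$$

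The metric projection $P_C$ is nonexpansive, and $y=P_Cx$ if and only if $y\in C$ and $x-y\in N_C(y)$.

We measure accuracy by the *residual* $\mathrm{Res}(y)=\mathrm{dist}(0,Ty)$, which vanishes exactly on $\mathrm{Sol}(C,F)$. It controls the natural residual and the gap function:

$$\|y-P_C(y-Fy)\|\le \mathrm{Res}(y),\qquad \langle Fy,y-x\rangle\le \mathrm{Res}(y)\|y-x\|\quad\forall x\in C. \tag{3}$$

**Lemma 2.1.** (see [10]) *If $F$ is continuous and $x^*\in C$ satisfies (2), then $x^*\in\mathrm{Sol}(C,F)$. If $F$ is pseudomonotone on $C$, then every solution satisfies (2).*

**Lemma 2.2.** ([20]) *Let $\emptyset\ne S\subset H$. Suppose that $\lim_n\|x_n-x\|$ exists for all $x\in S$ and that all weak sequential cluster points of $\{x_n\}$ lie in $S$. Then $\{x_n\}$ has a weak limit in $S$.*

The following fact is elementary.

**Lemma 2.3.** *If nonnegative sequences satisfy $a_{n+1}\le a_n-b_n+d_n$ and $\sum d_n<\infty$, then $\{a_n\}$ converges and $\sum b_n<\infty$.*

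## 3. Weak convergence

We use the following conditions.

**Condition 3.1.** $\mathrm{Sol}(C,F)\ne\emptyset$.

**Condition 3.2.** *$F$ is pseudomonotone on an open convex set $U\supset C$:*
$$\langle Fx,y-x\rangle\ge0\ \Longrightarrow\ \langle Fy,y-x\rangle\ge0\qquad\forall x,y\in U.$$

**Condition 3.3.** *$F$ is $L$-Lipschitz continuous on $H$ for some $L>0$.*

**Condition 3.4.** *If $\{x_n\}\subset C$, $x_n\rightharpoonup x$ and $\liminf_n\|Fx_n\|=0$, then $Fx=0$.*

With $U=H$, these are the assumptions on the problem in [24, Theorem 3.6]. In finite dimensions, Condition 3.4 follows from continuity.

**Algorithm 3.5.** *Choose $\mu\in(0,\frac12]$, $\delta\in(0,1)$, $\tau_0>0$ and $c_0\in H$. Set $y_0=c_0$, $v_0=0$ and $k_0=0$. For $n\ge0$, put $\lambda_n=k_n/(k_n+3)$ and compute*

$$\begin{aligned}
p_n&=\lambda_ny_n+(1-\lambda_n)c_n, & u_n&=p_n-\lambda_nv_n,\\
y_{n+1}&=P_C(p_n-\tau_nFu_n), & z_{n+1}&=y_{n+1}-\tau_n(Fy_{n+1}-Fu_n),\\
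v_{n+1}&=p_n-z_{n+1}.
\end{aligned}$$

*Check the inequalities*

$$\tau_n\|Fy_{n+1}-Fu_n\|\le\mu\|y_{n+1}-u_n\|, \tag{4}$$

$$4k_n\langle v_{n+1}-v_n,\,y_{n+1}-y_n\rangle\ge-\|y_{n+1}-y_n\|^2. \tag{5}$$

*If both hold, set $c_{n+1}=c_n-\frac13v_{n+1}$ and $k_{n+1}=k_n+1$. Otherwise set $c_{n+1}=c_n$ and $k_{n+1}=0$.*

*Finally, set $\tau_{n+1}=\tau_n$ if (4) holds, and $\tau_{n+1}=\delta\tau_n$ if it does not.*

We call iteration $n$ *accepted* if both tests hold, and a *restart* otherwise. Test (5) always holds when $k_n=0$. For $n\ge1$ we have $u_n=p_n+\lambda_n(z_n-p_{n-1})$, so $\lambda_n$ is an inertial parameter. Each iteration costs one projection and two evaluations of $F$.

Between restarts, the recursion is a form of the symplectic method of Yuan and Zhang [28], which is a moving-anchor version of the fast extragradient method [6, 16]. The step rule (4) is that of [13, 24]. Adaptive restarts appear in [19], and the idea of running an accelerated method until its underlying hypothesis is seen to fail appears in [7]. Our contribution is the test (5) and the analysis for pseudomonotone operators.

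By the characterization of the projection,

$$\xi_{n+1}:=\frac{v_{n+1}}{\tau_n}=Fy_{n+1}+\frac{p_n-\tau_nFu_n-y_{n+1}}{\tau_n}\in Ty_{n+1}. \tag{6}$$

Thus $\|\xi_n\|$ is a computable upper bound for $\mathrm{Res}(y_n)$. If $k_n\ge1$, then $\tau_{n-1}=\tau_n$, so $v_n=\tau_n\xi_n$.

**Lemma 3.6.** (cf. [13]) *Assume Condition 3.3, and let $\hat L=\max\{1/\tau_0,\ L/(\delta\mu)\}$. Then $1/\hat L\le\tau_n\le\tau_0$ for all $n$, and (4) fails at most $J:=\log(\tau_0\hat L)/\log(1/\delta)$ times.*

*Proof.* Test (4) can fail only if $\tau_n>\mu/L$, and each failure multiplies the step by $\delta$. □

For the analysis, let $\bar y_n=y_n$ if $k_n\ge1$ and $\bar y_n=c_n$ if $k_n=0$. Define

$$t_n=k_n+3,\qquad w_n=\bar y_n-c_n,\qquad h_n=k_nv_n+3w_n,\qquad s_n=k_n\|v_n\|+3\|w_n\|.$$

Then $w_n=h_n=0$ when $k_n=0$. For all $n$,

$$p_n=\bar y_n-\frac{3w_n}{t_n},\qquad u_n=\bar y_n-\frac{h_n}{t_n},\qquad \|h_n\|\le s_n\le\|h_n\|+6\|w_n\|. \tag{7}$$

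**Lemma 3.7.** *Assume Conditions 3.1–3.3. Let $x^*\in\mathrm{Sol}(C,F)$, $R=\|c_0-x^*\|$ and*
$$D_n=\|c_{n-k_n}-x^*\|^2-\|c_n-x^*\|^2.$$

(i) *We have $D_n\ge0$, $k_n\|v_n\|\le12\sqrt{D_n}$, $s_n\le22\sqrt{D_n}$ and $\|\bar y_n-x^*\|\le4R$.*

(ii) *The limit $\lim_n\|c_n-x^*\|$ exists, and $s_n\to0$.*

(iii) *If $k_n\ge1$, then $\|y_{n+1}-y_n\|\le(1+\tau_nL)s_n/k_n$.*

*Proof.* We proceed in five steps, using the energy $E_n=\|h_n\|^2+36\|c_n-x^*\|^2$.

**Step 1.** *The energy decreases.* Suppose first that iteration $n$ is accepted. Write $k=k_n$, $t=t_n$, $v=v_{n+1}$ and

$$\Delta=y_{n+1}-\bar y_n,\qquad r=y_{n+1}-u_n,\qquad f=\tau_n(Fy_{n+1}-Fu_n),\qquad e=\Delta+v.$$

From (7) and the updates,

$$tr=h_n+t\Delta,\qquad 3w_n=t(f-e),\qquad w_{n+1}=w_n+\Delta+\tfrac13v. \tag{8}$$

Since $h_{n+1}=(k+1)v+3w_{n+1}$, it follows that

$$tf+3e=(h_{n+1}+4v)+t\Delta,\qquad (h_{n+1}+4v)-h_n=k(v-v_n)+3\Delta+6v.$$

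Therefore

$$\|tf+3e\|^2-t^2\|r\|^2=\|h_{n+1}+4v\|^2-\|h_n\|^2+2t\langle\Delta,\,k(v-v_n)+3\Delta+6v\rangle.$$

We also have

$$\|h_{n+1}+4v\|^2=\|h_{n+1}\|^2+24\langle v,w_{n+1}\rangle+8t\|v\|^2,\qquad \langle\Delta,3\Delta+6v\rangle=3\|e\|^2-3\|v\|^2.$$

Substitution gives the identity

$$\begin{aligned}
&\|h_{n+1}\|^2-\|h_n\|^2+24\langle v,w_{n+1}\rangle\\
&\qquad=\|tf+3e\|^2-t^2\|r\|^2-2tk\langle\Delta,v-v_n\rangle-6t\|e\|^2-2t\|v\|^2.
\end{aligned} \tag{9}$$

By (2) and (6), $\langle v,y_{n+1}-x^*\rangle\ge0$. Since $c_n=c_{n+1}+v/3$ and $c_{n+1}=y_{n+1}-w_{n+1}$, we get

$$\|c_{n+1}-x^*\|^2-\|c_n-x^*\|^2\le-\tfrac23\langle v,c_{n+1}-x^*\rangle\le\tfrac23\langle v,w_{n+1}\rangle. \tag{10}$$

Hence $E_{n+1}-E_n$ is at most the left-hand side of (9).

Test (4) gives $\|f\|\le\frac12\|r\|$. As $t\ge3$,

$$\|tf+3e\|^2\le3t^2\|f\|^2+\tfrac{27}2\|e\|^2\le\tfrac34t^2\|r\|^2+\tfrac92t\|e\|^2.$$

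By (5) if $k\ge1$, and trivially if $k=0$,

$$-2tk\langle\Delta,v-v_n\rangle\le\tfrac t2\|\Delta\|^2\le t\|e\|^2+t\|v\|^2.$$

Thus, with $d_n:=\frac14t^2\|r\|^2+\frac12t\|e\|^2+t\|v\|^2$,

$$E_{n+1}\le E_n-d_n. \tag{11}$$

If iteration $n$ is a restart, put $d_n:=\|h_n\|^2$. Then (11) holds with equality. Consequently $\sum_nd_n\le E_0=36R^2$, and $\|c_n-x^*\|\le R$ for all $n$.

**Step 2.** *For every $n$,*

$$\|w_{n+1}\|^2\le\Big(1-\frac3{t_n}\Big)\|w_n\|^2+\frac{d_n}3,\qquad \frac{\|h_n\|^2}{t_n}\le6d_n. \tag{12}$$

Both bounds are immediate at a restart. At an accepted iteration, (8) gives $w_{n+1}=\frac ktw_n+f-\frac23v$. Convexity of the squared norm, with weights $k/t$ and $3/t$, yields

$$\|w_{n+1}\|^2\le\frac kt\|w_n\|^2+\frac t3\Big\|f-\frac23v\Big\|^2\le\frac kt\|w_n\|^2+\frac t3\Big(\frac12\|r\|^2+\frac89\|v\|^2\Big).$$

This implies the first bound. The second follows from $h_n=t(r-e+v)$, since $3t(\|r\|^2+\|e\|^2+\|v\|^2)\le6d_n$.

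**Step 3.** *Proof of* (i). At the index $n-k_n$, both $h$ and $w$ vanish. Summing (11) and the first bound of (12) from that index gives

$$\|h_n\|^2+3\|w_n\|^2\le\|h_n\|^2+\sum_{j=n-k_n}^{n-1}d_j\le36D_n.$$

By the Cauchy–Schwarz inequality,

$$k_n\|v_n\|\le\|h_n\|+3\|w_n\|\le12\sqrt{D_n},\qquad s_n\le\sqrt{13\cdot36D_n}\le22\sqrt{D_n}.$$

Moreover, $\|c_n-x^*\|^2+\frac1{12}\|w_n\|^2\le\|c_{n-k_n}-x^*\|^2\le R^2$. Hence $\|\bar y_n-x^*\|\le\sqrt{13}\,R\le4R$.

**Step 4.** *Proof of* (ii). By (12) and Lemma 2.3, $\|w_n\|$ converges and

$$\sum_n\frac{\|w_n\|^2+\|h_n\|^2}{t_n}<\infty. \tag{13}$$

At an accepted iteration, Young's inequality bounds the right-hand side of (10) by $d_n+\|w_{n+1}\|^2/t_{n+1}$, which is summable. At a restart, $c_{n+1}=c_n$. Hence $\|c_n-x^*\|$ converges by Lemma 2.3.

Since $E_n$ converges, so does $\|h_n\|$. Now $t_n\le n+3$, so (13) forces the limits of $\|w_n\|$ and $\|h_n\|$ to be zero. By (7), $s_n\to0$.

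**Step 5.** *Proof of* (iii). If $k_n\ge1$, then (6) gives $y_n=P_C(y_n+v_n-\tau_nFy_n)$. By nonexpansiveness and (7),

$$\|y_{n+1}-y_n\|\le\|p_n-y_n\|+\|v_n\|+\tau_nL\|u_n-y_n\|\le(1+\tau_nL)\frac{s_n}{k_n}.\qquad\square$$

**Theorem 3.8.** *Assume Conditions 3.1–3.4. Then the sequences $\{y_n\}$, $\{z_n\}$ and $\{c_n\}$ of Algorithm 3.5 converge weakly to the same point of $\mathrm{Sol}(C,F)$, and $\mathrm{Res}(y_n)\to0$.*

*Proof.* **Step 1.** *We have $y_n-c_n\to0$ and $v_n\to0$.* This step does not use Condition 3.4.

By Lemma 3.7(ii), $p_n-c_n=\lambda_nw_n\to0$ and $\|u_n-p_n\|\le s_n\to0$. If iteration $n$ is accepted, then
$$\|y_{n+1}-c_{n+1}\|+\|v_{n+1}\|\le s_{n+1}.$$

It remains to consider the restart indices, if there are infinitely many. For large such $n$, test (4) holds by Lemma 3.6, so (5) fails and $k_n\ge1$. Along these indices, Lemma 3.7(iii) gives
$$y_{n+1}-c_{n+1}=y_{n+1}-y_n+w_n\to0.$$
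Since $c_{n+1}=c_n$, also $y_{n+1}-p_n\to0$ and $y_{n+1}-u_n\to0$. Therefore $v_{n+1}=p_n-y_{n+1}+\tau_n(Fy_{n+1}-Fu_n)\to0$ along them.

In particular, $\{y_n\}$ is bounded, $\mathrm{Res}(y_n)\le\hat L\|v_n\|\to0$, and $z_{n+1}-c_n=p_n-c_n-v_{n+1}\to0$.

**Step 2.** *Every weak sequential cluster point of $\{y_n\}$ is a solution.* We use the perturbation argument of [24, 26]. Let $y_{n_j}\rightharpoonup z$, so that $z\in C$. If $\liminf_j\|Fy_{n_j}\|=0$, then $Fz=0$ by Condition 3.4, and $z$ is a solution.

Otherwise fix $x\in C$ and, for large $j$, put

$$x_j=x+\mathrm{Res}(y_{n_j})\,\|x-y_{n_j}\|\,\frac{Fy_{n_j}}{\|Fy_{n_j}\|^2}.$$

Then $x_j\to x$, so eventually $x_j\in U$. By (3), $\langle Fy_{n_j},x_j-y_{n_j}\rangle\ge0$. Condition 3.2 gives $\langle Fx_j,x_j-y_{n_j}\rangle\ge0$, and in the limit $\langle Fx,x-z\rangle\ge0$. By Lemma 2.1, $z$ is a solution.

**Step 3.** By Steps 1 and 2 and Lemma 3.7(ii), Lemma 2.2 applies to $\{c_n\}$ with $S=\mathrm{Sol}(C,F)$. By Step 1, $\{y_n\}$ and $\{z_n\}$ have the same weak limit as $\{c_n\}$. □

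## 4. Convergence rate of Algorithm 3.5

Lemma 3.7 gives $k_n\|v_n\|\to0$. To turn this into a rate, we must control the restarts.

**Definition 4.1.** A number $\varrho>0$ is *admissible* at $x\in C$ if

$$\langle\xi'-\xi,\,y-x\rangle\ge-\frac{\|\xi\|}{\varrho}\|y-x\|^2 \tag{14}$$

for all $y\in C$ with $\|y-x\|\le\varrho$, all $\xi\in Tx$ and all $\xi'\in Ty$. Let $\varrho(x)\in[0,\infty]$ be the supremum of the admissible numbers, with $\varrho(x)=0$ if there are none.

A differentiable pseudomonotone operator has a derivative that is positive semidefinite on the hyperplane orthogonal to $Fx$ [14]. Part (i) of the next lemma starts from the same observation. The point is that the defect in (14) is proportional to $\|\xi\|$, which can be small even though $\|Fx\|$ is not.

**Lemma 4.2.** *Let $x\in C$.*

(i) *Under Conditions 3.2 and 3.3, $\varrho(x)\ge\|Fx\|/(5L)$.*

(ii) *Suppose that $F=gM$ on $C$, where $M$ is monotone and $g:C\to(0,\infty)$ is $\ell$-Lipschitz. Then $\varrho(x)\ge g(x)/\ell$. In particular, $\varrho(x)=\infty$ if $F$ is monotone on $C$.*

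*Proof.* Let $y\in C$, $\xi\in Tx$ and $\xi'\in Ty$. Put

$$q=y-x,\qquad x_\theta=x+\theta q,\qquad \varphi(\theta)=\langle Fx_\theta,q\rangle,\qquad \alpha=\langle\xi,q\rangle,\qquad\beta=\langle\xi',q\rangle.$$

By the definition of the normal cone,

$$\alpha\le\varphi(0),\qquad\varphi(1)\le\beta. \tag{15}$$

(i) We may assume $Fx\ne0$. Let $\varrho=\|Fx\|/(5L)$, suppose $\|q\|\le\varrho$, and put $\eta=\|q\|/(2\varrho)\le\frac12$. For $\theta\in[0,1]$ we have $\|Fx_\theta\|\ge\|Fx\|-L\varrho=4L\varrho$.

Fix $\theta\in[0,1)$ and write $q=q_0+q_1$, with $q_0$ orthogonal and $q_1$ parallel to $Fx_\theta$. Then

$$\|q_0\|\le\|q\|,\qquad \|q_1\|=\frac{|\varphi(\theta)|}{\|Fx_\theta\|}\le\frac{|\varphi(\theta)|}{4L\varrho}.$$

For small $\gamma>0$, the point $x_\theta+\gamma q_0$ lies in $U$. Since $\langle Fx_\theta,q_0\rangle=0$, pseudomonotonicity gives $\langle F(x_\theta+\gamma q_0),q_0\rangle\ge0$. Hence

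$$\begin{aligned}
\varphi(\theta+\gamma)-\varphi(\theta)&=\langle Fx_{\theta+\gamma}-Fx_\theta,q_1\rangle+\langle Fx_{\theta+\gamma}-F(x_\theta+\gamma q_0),q_0\rangle+\langle F(x_\theta+\gamma q_0),q_0\rangle\\
&\ge-2L\gamma\|q\|\|q_1\|\ \ge\ -\gamma\eta|\varphi(\theta)|.
\end{aligned}$$

Thus the Lipschitz function $\varphi$ satisfies $\varphi'\ge-\eta|\varphi|$ almost everywhere on $[0,1]$.

If $\beta\ge\alpha$, then (14) is clear. Suppose $\beta<\alpha$. By (15), there is a last $\theta_0\in[0,1]$ with $\varphi(\theta_0)=\alpha$, and a first $\theta_1\in(\theta_0,1]$ with $\varphi(\theta_1)=\beta$. On $[\theta_0,\theta_1]$ we have $\beta\le\varphi\le\alpha$, so

$$\alpha-\beta\le\eta\int_{\theta_0}^{\theta_1}|\varphi(\theta)|\,d\theta\le\eta\big(|\alpha|+\alpha-\beta\big).$$

Since $\eta\le\frac12$, we obtain $\alpha-\beta\le2\eta|\alpha|\le\|\xi\|\|q\|^2/\varrho$. This is (14).

(ii) Monotonicity of $M$ and (15) give $\beta\ge\varphi(1)\ge\frac{g(y)}{g(x)}\varphi(0)\ge\frac{g(y)}{g(x)}\alpha$. Hence $\beta-\alpha\ge-\ell\|\xi\|\|q\|^2/g(x)$. □

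**Lemma 4.3.** *Assume Conditions 3.1–3.3. If (5) fails at iteration $n$, then $k_n\ge1$ and*
$$\varrho(y_n)\le(4+\tau_nL)s_n.$$

*Proof.* Test (5) cannot fail when $k_n=0$. Suppose that some $\varrho>(4+\tau_nL)s_n$ is admissible at $y_n$. By Lemma 3.7(iii), $\|y_{n+1}-y_n\|\le\varrho$. Apply (14) to $\xi_n$ and $\xi_{n+1}$, and multiply by $4k_n\tau_n$:

$$4k_n\langle v_{n+1}-v_n,y_{n+1}-y_n\rangle\ge-\frac{4k_n\|v_n\|}{\varrho}\|y_{n+1}-y_n\|^2.$$

Since $4k_n\|v_n\|\le4s_n<\varrho$, test (5) holds, a contradiction. □

We can now prove the main result.

**Theorem 4.4.** *Assume Conditions 3.1–3.3 and one of the following:*

(a) *Condition 3.4 holds, and the weak limit $z$ given by Theorem 3.8 satisfies $Fz\ne0$;*

(b) *$\|F\|$ is bounded away from zero on bounded subsets of $C$;*

(c) *$F=gM$ on $C$, where $M$ is monotone and $g>0$ is Lipschitz and bounded away from zero on bounded subsets of $C$.*

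*Then Algorithm 3.5 restarts only finitely many times, and*

$$\mathrm{Res}(y_n)=o(1/n),\qquad\|y_{n+1}-y_n\|=o(1/n).$$

*Proof.* The sequence $\{y_n\}$ is bounded by Step 1 of the proof of Theorem 3.8. In case (a), Condition 3.4 gives $\liminf_n\|Fy_n\|>0$. The same holds in case (b). By Lemma 4.2, in all three cases,
$$\liminf_{n\to\infty}\varrho(y_n)>0.$$

Since $s_n\to0$ and $\tau_n\le\tau_0$, Lemma 4.3 shows that (5) fails only finitely often. The same is true of (4) by Lemma 3.6. So there is $n_0$ with $k_n=n-n_0$ for all $n\ge n_0$. For $n>n_0$,

$$(n-n_0)\,\mathrm{Res}(y_n)\le\hat Ls_n,\qquad(n-n_0)\|y_{n+1}-y_n\|\le(1+\tau_0L)s_n.$$

Both right-hand sides tend to zero. □

The next theorem is nonasymptotic and does not need Condition 3.4. We use the conventions $1/0=\infty$ and $1/\infty=0$, and we have not optimized the constants.

**Theorem 4.5.** *Assume Conditions 3.1–3.3. Let $x^*\in\mathrm{Sol}(C,F)$ and $R=\|c_0-x^*\|$. Let $G$ and $\varrho_0$ be the infima of $\|Fy\|$ and $\varrho(y)$ over $\{y\in C:\|y-x^*\|\le4R\}$. If $\varepsilon>0$ and $\|\xi_n\|>\varepsilon$ for all $1\le n\le N$, then*

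$$N\le J+\frac{12\hat LR}{\sqrt{1-\delta^2}\,\varepsilon}+\frac{\hat LR^2}{\varepsilon}\min\Big\{\frac{2400}{\varrho_0},\ \frac{288\hat L}{\varepsilon}\Big\}. \tag{16}$$

*Moreover, $1/\varrho_0\le5L/G$. Hence the algorithm finds a point of $C$ with residual at most $\varepsilon$ in $O(\varepsilon^{-1})$ iterations if $G>0$, and in $O(\varepsilon^{-2})$ iterations in every case.*

*Proof.* Let $I_1$ consist of $N$ and the indices $n<N$ at which (4) fails. Let $I_2$ consist of the other restart indices $n<N$.

Each $n\in I_1\cup I_2$ is preceded by a run of $k_n$ accepted iterations. These runs and the restarts partition $\{0,\dots,N-1\}$. Since $k_n\ge1$ on $I_2$,

$$N\le J+\sum_{n\in I_1}k_n+2\sum_{n\in I_2}k_n. \tag{17}$$

A restart does not change $c_n$, so the numbers $D_n$ telescope. Together with Lemma 3.7(i), this gives

$$\sum_{n\in I_1\cup I_2}D_n\le R^2,\qquad k_n\le\frac{12\sqrt{D_n}}{\tau_n\varepsilon}\quad(n\le N). \tag{18}$$

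The steps $\tau_n$ with $n\in I_1$ are distinct numbers of the form $\tau_0\delta^j\ge1/\hat L$. Hence $\sum_{n\in I_1}\tau_n^{-2}\le\hat L^2/(1-\delta^2)$. By (18) and the Cauchy–Schwarz inequality,

$$\sum_{n\in I_1}k_n\le\frac{12\hat LR}{\sqrt{1-\delta^2}\,\varepsilon}.$$

Now let $n\in I_2$. By (18),
$$k_n\le k_n^2\le\frac{144\hat L^2D_n}{\varepsilon^2}.$$
Lemmas 3.7(i) and 4.3 also give $\varrho_0\le22(4+\tau_nL)\sqrt{D_n}$. In particular, $I_2$ is empty if $\varrho_0=\infty$. If $0<\varrho_0<\infty$, then, using $L\le\hat L/2$,

$$k_n\le\frac{12\sqrt{D_n}}{\tau_n\varepsilon}\cdot\frac{22(4+\tau_nL)\sqrt{D_n}}{\varrho_0}\le\frac{1200\hat LD_n}{\varrho_0\varepsilon}.$$

Summing either bound over $I_2$ and using (17) proves (16). The inequality $1/\varrho_0\le5L/G$ follows from Lemma 4.2(i). □

**Remark 4.6.** Theorems 3.8, 4.4 and 4.5 compare with earlier results as follows.

- They give the weak convergence of [24, Theorem 3.6] with the same cost per iteration and no stronger assumption on the problem. They add the last-iterate rate $o(1/n)$ whenever the limit is not a zero of $F$. This is always the case if $F$ has no zero in $C$.
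- For $G>0$, they lower the complexity $O(\varepsilon^{-2})$ of [11] to $O(\varepsilon^{-1})$. By (3), the same orders hold for the natural residual and, on bounded sets, for the gap function.
- The $O(1/n)$ and $o(1/n)$ results of [1, 3, 6, 16, 27, 28] assume monotonicity or cohypomonotonicity, and our hypotheses imply neither. For example, take $Fx=2+\sin x$ and $C=[0,\infty)$. Cohypomonotonicity would require $F'\ge-\rho(F')^2$ for some $\rho\ge0$, which fails where $F'$ is negative and small.

**Remark 4.7.** Theorem 4.5 and case (b) of Theorem 4.4 remain true if $F$ is only quasimonotone on $U$ and $x^*\in C$ satisfies (2). Indeed, Lemma 3.7 uses pseudomonotonicity only through (2). In Lemma 4.2(i), apply quasimonotonicity in the direction $q_0+\kappa Fx_\theta$ and let $\kappa\downarrow0$.

## 5. Illustrations and lower bounds

We first show that a change of algorithm is necessary. The example uses slow rotations, a standard obstruction for stationary methods [12].

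**Example 5.1.** Consider iteration (1) with the step rule (4), any $\lambda\in[0,1)$ and initial step $\tau_0$. For small $\sigma>0$, the equation

$$\zeta^2=(1-i\sigma-\sigma^2)\big((1+\lambda)\zeta-\lambda\big) \tag{19}$$

has a root $\zeta(\sigma)=1-i\sigma/(1-\lambda)+O(\sigma^2)$, by the implicit function theorem. Thus $|\zeta(\sigma)|\ge1-K\sigma^2$ for some $K>0$.

Let $\sigma_j=2^{-j}$ for $j\ge j_0$, where $j_0$ is so large that this estimate holds and $\sigma_j\le\mu$. Regard $H=\ell^2(\mathbb C)\times\mathbb R$ as a real Hilbert space, and set

$$C=\ell^2(\mathbb C)\times[0,\infty),\qquad F(x,s)=\big((i\sigma_jx_j/\tau_0)_{j\ge j_0},\,1\big).$$

This operator is monotone and Lipschitz, and $\|F\|\ge1$. Test (4) always holds.

Start from $z_0=((1/j)_j,0)$ and $z_1=((\zeta(\sigma_j)/j)_j,0)$. The last coordinate stays zero, and the others satisfy
$$y_{n+1,j}=(1-i\sigma_j)u_{n,j},\qquad z_{n+1,j}=(1-i\sigma_j-\sigma_j^2)u_{n,j}.$$
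Hence $z_{n,j}=\zeta(\sigma_j)^n/j$ and $|y_{n,j}|\ge|z_{n,j}|$. For large $n$, choose $j$ with $4^{j-1}<n\le4^j$. Then

$$\mathrm{Res}(y_n)\ge\frac{\sigma_j(1-K4^{-j})^n}{\tau_0\,j}\ge\frac{c}{\sqrt n\,\log n}$$

for a constant $c>0$. On the same problem, Algorithm 3.5 has residual $o(1/n)$.

**Remark 5.2.** Equation (19) also shows that the parameter range printed in [24, Theorem 3.6] needs a correction. That range contains $\lambda=\frac12$, $\mu=\frac15$. For $\sigma=\frac15$, however, (19) has a root $\zeta\approx0.978-0.375i$ with $|\zeta|>1.04$. So (1) can diverge for $Fx=ix$ on $C=\mathbb C$ with $\tau_0=\frac15$. The proof in [24] requires $(1-\mu)(1-\lambda)^2>(1+\mu)\lambda(1+\lambda)$. Our proofs do not rely on that theorem.

The next proposition adapts standard constructions to operators bounded away from zero. It uses the resisting oracle of [18], the shift operator of [21] and a chain in the style of [8].

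**Proposition 5.3.** *Let $L,R,G>0$, $N\ge1$, $m=N+1$ and $C=\mathbb R^{2m}\times[0,\infty)$. Consider a deterministic method that knows $C$, evaluates $F$ at $N$ points, and returns $y\in C$. For each statement below, there is an $L$-Lipschitz operator $F$ with $\|F\|\ge G$ everywhere and a solution $x^*$ of norm $R$ for which the statement holds.*

(i) *$F$ is monotone and $\mathrm{Res}(y)\ge LR/m$.*

(ii) *$F$ satisfies (2) and $\mathrm{Res}(y)\ge LR/\sqrt{8m}$.*

*Proof.* Let $\sigma=R/(2\sqrt m)$ and $a=(2\sigma,\dots,2\sigma)\in\mathbb R^m$. We first define an $L$-Lipschitz map $A$ on $\mathbb R^m$ with $Aa=0$.

For (i), let $Se_j=e_{j+1}$ for $j<m$ and $Se_m=-e_1$. Put
$$Ax=\tfrac L2(I-S)(x-a)=\tfrac L2(I-S)x-2L\sigma e_1.$$
This map is monotone because $S$ is orthogonal. If $x_m=0$, the coordinates of $Ax$ sum to $-2L\sigma$, so $\|Ax\|\ge LR/m$.

For (ii), put $x_0:=\sigma$ and
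$$(Ax)_j=-\tfrac L{\sqrt2}\max\big\{0,\min\{x_{j-1},\,2\sigma-x_j\}\big\},\qquad 1\le j\le m.$$
Each product $(Ax)_j(x_j-2\sigma)$ is nonnegative, so $\langle Ax,x-a\rangle\ge0$. If $x_m=0$, the first index $j$ with $x_j<\sigma$ satisfies $|(Ax)_j|\ge L\sigma/\sqrt2=LR/\sqrt{8m}$.

In both cases, $A$ maps $\mathrm{span}\{e_1,\dots,e_{j-1}\}$ into $\mathrm{span}\{e_1,\dots,e_j\}$ for $1\le j\le m$. Set
$$F(x,s)=(QA(Q^\top x),\,G),\qquad x^*=(Qa,0),$$
where $Q$ has orthonormal columns $q_1,\dots,q_m\in\mathbb R^{2m}$. Then $F$ is $L$-Lipschitz, $\|F\|\ge G$, and $x^*$ is a solution of norm $R$. Moreover, $F$ is monotone in case (i) and satisfies (2) in case (ii).

It remains to choose $Q$. Let $x^1,\dots,x^N$ be the $\mathbb R^{2m}$-components of the queries, and let $x^m$ be that of the output. Once $x^j$ is known, choose $q_j$ orthogonal to $x^1,\dots,x^j$ and $q_1,\dots,q_{j-1}$. Then $Q^\top x^j\in\mathrm{span}\{e_1,\dots,e_{j-1}\}$. The answer to query $j$ therefore depends only on $q_1,\dots,q_j$, so the construction is consistent.

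Finally, the last coordinate of $Q^\top x^m$ is zero, and $\mathrm{Res}(y)\ge\|A(Q^\top x^m)\|$. □

By (i), the order $\varepsilon^{-1}$ in Theorem 4.5 is optimal for every $G>0$. If $G\ge LR\ge\varepsilon$ and $\tau_0$ is of order $1/L$, the whole bound is optimal up to a constant factor. By (ii), no argument that uses pseudomonotonicity only through (2) can give this order.

## 6. Conclusions

We have analysed a restarted inertial method with one projection per iteration and self-adaptive steps. It converges weakly under the assumptions on the problem made in [24]. Its last iterate has residual $o(1/n)$ whenever the limit is not a zero of $F$. When $\|F\|$ is bounded away from zero on bounded parts of $C$, it has the optimal dimension-free complexity $O(\varepsilon^{-1})$.

For a general pseudomonotone operator that vanishes at the limit, we prove only the known order $O(\varepsilon^{-2})$. We have not determined whether the factor $LR/G$ in the complexity bound is necessary, and we claim no linear rate under strong pseudomonotonicity.

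## References

[1] A. Alacaoglu, D. Kim, S.J. Wright, Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity, ICML, 2024; arXiv:2402.05071.

[2] I. Anagnostides, G. Farina, T. Sandholm, B.H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432.

[3] R.I. Boţ, E.R. Csetnek, D.-K. Nguyen, Fast optimistic gradient descent ascent (OGDA) method in continuous and discrete time, Found. Comput. Math. **25** (2025), 163–222.

[4] R.I. Boţ, E.R. Csetnek, P.T. Vuong, The forward-backward-forward method from continuous and discrete perspective for pseudo-monotone variational inequalities in Hilbert spaces, European J. Oper. Res. **287** (2020), 49–60.

[5] R.I. Boţ, M. Sedlmayer, P.T. Vuong, A relaxed inertial forward-backward-forward algorithm for solving monotone inclusions with application to GANs, J. Mach. Learn. Res. **24** (2023); arXiv:2003.07886.

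[6] Y. Cai, A. Oikonomou, W. Zheng, Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion, ICML, 2024.

[7] Y. Carmon, J.C. Duchi, O. Hinder, A. Sidford, "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions, ICML, 2017.

[8] Y. Carmon, J.C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I, Math. Program. **184** (2020), 71–120.

[9] F. Chorobura, I. Necoara, J.-C. Pesquet, An adaptive forward-backward-forward splitting algorithm for solving pseudo-monotone inclusions, arXiv:2503.01070.

[10] R.W. Cottle, J.C. Yao, Pseudo-monotone complementarity problems in Hilbert space, J. Optim. Theory Appl. **75** (1992), 281–295.

[11] C.D. Dang, G. Lan, On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators, Comput. Optim. Appl. **60** (2015), 277–310.

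[12] N. Golowich, S. Pattathil, C. Daskalakis, A. Ozdaglar, Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems, COLT, 2020.

[13] T.N. Hai, Two modified extragradient algorithms for solving variational inequalities, J. Global Optim. **78** (2020), 91–106.

[14] S. Karamardian, S. Schaible, J.-P. Crouzeix, Characterizations of generalized monotone maps, J. Optim. Theory Appl. **76** (1993), 399–413.

[15] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekonomika i Mat. Metody **12** (1976), 747–756.

[16] S. Lee, D. Kim, Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems, NeurIPS, 2021.

[17] H. Liu, J. Yang, Weak convergence of iterative methods for solving quasimonotone variational inequalities, Comput. Optim. Appl. **77** (2020), 491–508.

[18] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

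[19] B. O'Donoghue, E. Candès, Adaptive restart for accelerated gradient schemes, Found. Comput. Math. **15** (2015), 715–732.

[20] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. **73** (1967), 591–597.

[21] J. Park, E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, ICML, 2022.

[22] J.-W. Peng, J.-J. Luo, A. Adamu, A two-step inertial method with a new step-size rule for variational inequalities in Hilbert spaces, arXiv:2601.10370.

[23] T. Pethick, I. Mavrothalassitis, V. Cevher, Efficient interpolation between extragradient and proximal methods for weak MVIs, ICLR, 2025.

[24] D.V. Thong, D.H. Ngan, N.T. An, Convergence of single projection method with inertial and self-adaptive techniques for variational inequalities, Filomat **38** (2024), 9289–9304.

[25] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. **38** (2000), 431–446.

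[26] P.T. Vuong, On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities, J. Optim. Theory Appl. **176** (2018), 399–409.

[27] T. Yoon, E.K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, ICML, 2021.

[28] Y. Yuan, Y. Zhang, Symplectic extra-gradient type method for solving general non-monotone inclusion problem, arXiv preprint, 2024.
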